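\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sc]{titlesec}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
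\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{The sharp stability threshold of penalized space-time IgA for the wave equation with $C^r$ splines, $r\ge1$, and the role of the time mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The space-time Galerkin method for the wave equation, with splines of degree $p$ and regularity $1\le r\le p-1$ in time, has been expected to become unconditionally stable once the time derivative of order $r+1$ is penalized with a large enough parameter $\de$.
We decide this question for all such $p$ and $r$.
On uniform time meshes with sufficiently many elements, the energy estimate holds uniformly in the time step and the spatial discretization if and only if $\de\ge\de_*$, where $\de_*$ is explicit.
If $\de>\de_*$ and the ratios of neighboring steps are close to one, the estimate persists with a constant $C\e^{CV}$, where $V$ is the total variation of the logarithm of the step.
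The exponential cannot be avoided: for every $\de$ there are meshes arbitrarily close to uniform on which the method is exponentially unstable.
In the stable cases we prove $L^2$ convergence of order $\min\{p+1,r+3\}$ in time for smooth solutions, and we show that the optimal order $p+1$ fails for $r\le p-3$.
All results concern the actual system matrices, including their corner perturbations.
\end{abstract}

\section{Introduction}

This paper deals with the space-time discretization, by isogeometric analysis (IgA) in time, of the wave equation
\begin{equation}\label{wave}
\begin{cases}
\partial_t^2U-\Delta U=F&\text{in }Q_T=\Omega\times(0,T),\\
U=0&\text{on }\partial\Omega\times(0,T),\\
U=\partial_tU=0&\text{at }t=0,
\end{cases}
\end{equation}
on a bounded domain $\Omega\subset\bR^d$.
Let $\cT$ be a mesh $0=t_0<\dots<t_n=T$ with elements $I_j=(t_j,t_{j+1})$ of length $h_j$, and let $S$ be the space of $C^r$ splines of degree $p$ on $\cT$. Throughout,
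\[
1\le r\le p-1,\qquad m=r+1,\qquad N=p-r.
\]
Given a finite-dimensional space $\cX\subset H^1_0(\Omega)$ and $\de\ge0$, the method seeks $U_h\in S\otimes\cX$ with $U_h(0)=0$ and
\begin{equation}\label{scheme}
-(\partial_tU_h,\partial_t\Phi)_{Q_T}+(\nabla U_h,\nabla\Phi)_{Q_T}
-\de\sum_jh_j^{2m}(\partial_t^m\nabla U_h,\partial_t^m\nabla\Phi)_{\Omega\times I_j}=(F,\Phi)_{Q_T}
\end{equation}
for all $\Phi\in S\otimes\cX$ with $\Phi(T)=0$. The purpose of the penalty is to remove the CFL condition.

The idea is due to Steinbach and Zank~\cite{SZ}, who analyzed piecewise linear functions with $\de=1/12$; see~\cite{FPZ} for $C^0$ elements of higher degree.
Fraschini, Loli, Moiola, and Sangalli~\cite{FLMS} introduced~\eqref{scheme} for $r=p-1$ on general knot vectors, gave numerical evidence of unconditional stability, and left intermediate regularity open.
For $r=p-1$ and uniform meshes, Ferrari and Fraschini~\cite{FF} found the value of $\de$ that separates algebraic from exponential growth of the condition numbers, assuming that the matrices are nonsingular.
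Other formulations for smooth splines are studied in~\cite{FFLP,FP}.

The penalty of order $r+1$ was proposed by Bogoya, B\"ottcher, Ferrari, Grudsky, and Serra-Capizzano~\cite{BBFGS}, who expect it to stabilize every regularity and to preserve the optimal order if $2(r+1)\ge p+1$.
For $(p,r)=(3,1)$ they locate the zeros of the determinant of the block Toeplitz symbol and obtain the candidate threshold $17/1680$.
They leave open the polynomial growth of the condition numbers even in this example, as well as general formulas, the effect of the corner perturbations, and graded meshes.

Locating the zeros is not enough for two reasons. The corners of the matrix may support a decaying solution that makes the inverse exponentially large, and unconditional stability requires bounds that are uniform in the spatial frequency.

\section*{Main novelties}

\begin{itemize}
\item For all $1\le r\le p-1$ we find a number $\de_*$, given by~\eqref{dstar}, such that on uniform meshes with sufficiently many elements~\eqref{scheme} is unconditionally stable in the energy norm if and only if $\de\ge\de_*$ (Theorem~\ref{th:uniform}). The required number of elements depends only on $p,r,\de$.
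\item For $\de>\de_*$ we extend the estimate to graded meshes whose neighboring steps have ratio close to one, with a constant that is exponential in the total variation of $\log h_j$ (Theorem~\ref{th:graded}).
\item We show that no value of $\de$ makes~\eqref{scheme} unconditionally stable on all quasi-uniform meshes, however close to uniform (Theorem~\ref{th:rough}). This applies in particular to the method of~\cite{FLMS} with $p\ge2$.
\item We prove error estimates in the stable cases. The optimal order is attained if and only if $r\ge p-2$ (Theorem~\ref{th:error}), so the condition $2(r+1)\ge p+1$ is not sufficient.
\end{itemize}

The key step is Theorem~\ref{th:lop}. It verifies a boundary condition of the kind known from the normal mode theory of difference schemes~\cite{GKS}, for all degrees at once and without computing a determinant. Its proof applies an exponentially weighted multiplier to an $m$-fold primitive of the discrete solution, for which the boundary terms vanish.

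Section~\ref{sec:pre} introduces the symbol and the threshold. Section~\ref{sec:theory} studies the symbol and the half-line problem, and Section~\ref{sec:finite} the finite matrices. The results on the method are in Section~\ref{sec:stab}, and Section~\ref{sec:end} contains conclusions and open problems.

\section{Preliminaries}\label{sec:pre}

Unless stated otherwise, $C,c,\ga$ are positive constants depending only on $p,r,\de$. We freely use the local stability of B-splines, inverse inequalities, and standard spline approximation~\cite{dB}.
We also use that a block Toeplitz operator with a continuous symbol $A$, nonsingular on the unit circle $\bT$, is Fredholm of index $-\operatorname{wind}(\det A)$; see~\cite{BS}.

\subsection{Reduction to a scalar problem}

In an orthonormal eigenbasis of the Galerkin Laplacian on $\cX$, problem~\eqref{scheme} splits into one problem for each eigenvalue $\mu>0$: find $u_h\in S$ with $u_h(0)=0$ and
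\begin{equation}\label{ode}
a(u_h,v):=-(u_h',v')+\mu(u_h,v)-\mu\de\sum_jh_j^{2m}(u_h^{(m)},v^{(m)})_{I_j}=(f,v)
\end{equation}
for all $v\in S$ with $v(T)=0$. Let $\cC(\cT,\mu)$ be the best constant in
\[
\|u_h'\|_\infty+\sqrt\mu\,\|u_h\|_\infty\le\cC(\cT,\mu)\,\|f\|_{L^1(0,T)},
\]
with $\cC=\infty$ if~\eqref{ode} is singular. It does not change if time is rescaled and $\mu$ is rescaled accordingly.
The method is \emph{unconditionally stable} on a family of meshes if $\sup_{\mu>0}\cC(\cT,\mu)$ is bounded on that family.
A bound from $L^1$ to $L^\infty$ is a pointwise bound for the kernel. Hence Minkowski's inequality gives, for every $\cX$,
\begin{equation}\label{energy}
\sup_t\big(\|\partial_tU_h(t)\|_{L^2(\Omega)}+\|\nabla U_h(t)\|_{L^2(\Omega)}\big)\le2\sup_{\mu>0}\cC(\cT,\mu)\,\|F\|_{L^1(0,T;L^2(\Omega))}.
\end{equation}

\subsection{The matrices and their symbol}

On a uniform mesh with step $h$, put $\rho=\mu h^2$ and $s=\sqrt{\rho/(1+\rho)}$. After rescaling to unit steps, $(1-s^2)a$ equals
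\[
b_s(u,v)=s^2\big[(u,v)-\de(u^{(m)},v^{(m)})\big]-(1-s^2)(u',v'),
\]
which makes sense for all $s\in[0,1]$.

We identify a spline with its B-spline coefficients $c=(c_0,c_1,\dots)$ for the open knot vector, grouped into blocks $\bc_j=(c_{jN},\dots,c_{jN+N-1})$.
Let $\bK_n^s$ be the matrix of $b_s$ on $(0,n)$ with the first column and the last row deleted. Up to a scalar factor, this is the system matrix of~\cite{BBFGS}.
Let $\bK_\infty^s$ be the matrix on $(0,\infty)$ with the first column deleted. Both are banded. We write
\[
[c]_{j,s}=\max_i\big(|c_{i+1}-c_i|+s|c_i|\big),
\]
where $i$ runs over the indices within a fixed distance of block $j$, larger than the bandwidth. Since derivatives annihilate constants, block $j$ of $\bK^s_nc$ is $O([c]_{j,s})$.

Apart from the corners, the matrix of $b_s$ is block Toeplitz. Its symbol $K_s(\zeta)$ is an $N\times N$ Laurent polynomial with $K_s(1/\zeta)=K_s(\zeta)^\top$.
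We have $\det K_s(\zeta)=0$ exactly when the homogeneous equations on $\bR$ have a nonzero spline solution with $u(t+1)=\zeta^{-1}u(t)$.
Moreover, $K_s(\e^{-\mi\theta})$ is the Hermitian matrix of $b_s$, integrated over $(0,1)$, on the space $S_\theta$ of splines with $u(t+1)=\e^{\mi\theta}u(t)$.

For $u\in S_\theta$, the distribution $u^{(p+1)}$ consists of derivatives of order less than $N$ of Dirac masses at the integers. So for $0<\theta\le\pi$ the elements of $S_\theta$ are
\begin{equation}\label{bloch}
u=\sum_{k\in\bZ}u_k\e^{\mi\xi_kt},\qquad \xi_k=\theta+2\pi k,\qquad u_k=q(k)\,\xi_k^{-p-1},
\end{equation}
with $q$ an arbitrary polynomial of degree less than $N$. For every $\theta$,
\[
b_s(u,u)=\sum_kQ(\xi_k)|u_k|^2,\qquad Q(\xi)=s^2-(1-s^2)\xi^2-s^2\de\xi^{2m}.
\]
We denote by $\omega$ the positive zero of $Q$.

\subsection{The threshold}

Define
\begin{equation}\label{dstar}
\de_*=\max_{0\ne u\in S_\pi}\frac{\|u\|^2_{L^2(0,1)}}{\|u^{(m)}\|^2_{L^2(0,1)}}
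=\max_{\deg q<N}\frac{\sum_k|q(k)|^2\,((2k+1)\pi)^{-2p-2}}{\sum_k|q(k)|^2\,((2k+1)\pi)^{-2N}}.
\end{equation}
This is the largest eigenvalue of an $N\times N$ pencil, and $\de\ge\de_*$ means that $K_s(-1)\le0$ for all $s\in[0,1]$.
Put $\lambda(k)=\sum_{j\ge0}(2j+1)^{-k}$. The Euler spline~\cite{Sch} $E_m\in S_\pi$ with $E_m^{(m)}=\pm1$ satisfies
\begin{equation}\label{euler}
\|E_m^{(j)}\|^2=8\pi^{2j-2m-2}\lambda(2m-2j+2),\qquad 1\le\lambda(2m-2j+2)\le\pi^2/8,
\end{equation}
for $0\le j\le m$. In particular,
\begin{equation}\label{dlow}
\pi^{2m}\de_*\ge8/\pi^2>0.81.
\end{equation}

\begin{lemma}\label{lm:simple}
If $s>0$ and $K_s(-1)\le0$, then $\ker K_s(-1)$ contains no nonzero spline of degree less than $p$. Hence its dimension is at most one.
\end{lemma}

\begin{proof}
If $u$ were such a spline, its antiperiodic primitive $w$ would lie in $S_\pi$, and
\[
b_s(w,w)=b_s(w,w)-\omega^{-2}b_s(u,u)=\sum_kQ(\xi_k)(\xi_k^{-2}-\omega^{-2})|u_k|^2.
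\]
All terms are nonnegative, and they do not all vanish, because $u$ is not a trigonometric polynomial. This contradicts $K_s(-1)\le0$.
\end{proof}

For $N\le2$, the maximum in~\eqref{dstar} is attained at $q=1$. Indeed, the polynomials $1$ and $2k+1$ are orthogonal in both sums, and the lemma excludes the second one. Thus
\[
\de_*=\pi^{-2m}\,\lambda(2p+2)/\lambda(2N)\qquad(r\ge p-2).
\]
For $N=1$ this is the value of~\cite{FF}, and for $(p,r)=(3,1)$ it is the value $17/1680$ of~\cite{BBFGS}.

\section{Theoretical results}\label{sec:theory}

In Subsections~\ref{ss:ineq} and~\ref{ss:above} we assume $\de\ge\de_*$.

\subsection{Two inequalities}\label{ss:ineq}

Let $s>0$, and stretch time so that the step becomes $h=\de^{-1/(2m)}$. Then $b_s$ turns into a positive multiple of
\begin{equation}\label{norm}
(u,v)-\sigma(u',v')-(u^{(m)},v^{(m)}),\qquad\sigma=h^2(1-s^2)/s^2\ge0.
\end{equation}
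Put $\be_0=1$ if $m=2$ and $\be_0=2$ if $m\ge3$, and let
\[
\be=\min\{\be_0,1/\sigma\},\qquad\phi_0=\frac{\pi}{4m},\qquad\al=\sqrt\be\,\sin\phi_0,\qquad\La=1+\frac{0.8}{m}.
\]
By~\eqref{dlow}, $\pi^2/h^2\ge0.81^{1/m}\ge\max\{0.9,\,1-0.211/m\}$. Also $\al\le\sin(\pi/8)$, and $\al^2\le0.412/m$ for $m\ge3$. These bounds give
\begin{equation}\label{const}
\al h<1.27,\qquad\frac{\pi^2}{h^2}-\al^2\ge\frac1\La,\qquad\e^{\al h}\le\frac{4\pi^2}{h^2},\qquad
\sinh^2\frac{\al h}2\le1.15\,\frac{\al^2h^2}4\le\frac{2\be}{m^2}.
\end{equation}
Let $P$ be the $L^2$ projection onto the discontinuous piecewise polynomials of degree less than $N$.

\begin{lemma}\label{lm:local}
Let $I$ be an element, $W,Y\in H^1(I)$, $f=\e^{\al t}W'$, and $g=\e^{-\al t}Y'$. Then, on $I$,
\begin{equation}\label{loc1}
\Re(W-PW,Y)\le\begin{cases}\frac\La4\|f+g\|^2,&N=1,\\[2pt] \frac12(\|f\|^2+\|g\|^2),&N\ge2,\end{cases}
\end{equation}
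and
\begin{equation}\label{loc2}
\Re(PW,\e^{2\al t}W)\ge-\frac{2\be}{m^2}\|\e^{\al t}W\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $E\in H_0^1(I)$ be the primitive of $W-PW$.

Let $N=1$ and $\tilde E=\e^{\al t}E$. The function $(\e^{2\al t}E)'$ has mean zero, so it is orthogonal to $PW$. With Wirtinger's inequality and~\eqref{const} we get
\[
-\Re(f,\tilde E)=\Re\big(E',(\e^{2\al t}E)'\big)=\|\tilde E'\|^2-\al^2\|\tilde E\|^2\ge\|\tilde E\|^2/\La.
\]
Hence $\Re(W-PW,Y)=-\Re(\tilde E,g)\le-\Re(\tilde E,f+g)-\|\tilde E\|^2/\La\le\frac\La4\|f+g\|^2$.

If $N\ge2$, then $E$ also has mean zero, so $\|E\|\le\frac h{2\pi}\|E'\|$. From $\|E'\|^2=-(W',E)$ we obtain $\|W-PW\|\le\frac h{2\pi}\|W'\|$, and likewise for $Y$. Thus $|(W-PW,Y)|\le\frac{h^2}{4\pi^2}\e^{\al h}\|f\|\,\|g\|\le\|f\|\,\|g\|$.

For~\eqref{loc2} we may center $I$ at the origin. With $\tilde W=\e^{\al t}W$, the left side equals $\|P(\tilde W\cosh\al t)\|^2-\|P(\tilde W\sinh\al t)\|^2$, and~\eqref{const} applies.
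\end{proof}

\begin{lemma}\label{lm:symbol}
For $\xi\in\bR$ put
\[
z=\xi+\mi\al,\qquad y=|z|^2,\qquad\Gamma=\Re\frac{z^{2m}}{z^2-\be},\qquad L=\frac1{\be-z^2}.
\]
Let $\vartheta=2\be/3$ if $m=2$ and $\vartheta=\be/2$ if $m\ge3$, so that $0<\vartheta\le1$. Then
\begin{equation}\label{symA}
\be\Gamma+\vartheta(1-\La y)>(1-\vartheta)\,2\be/m^2.
\end{equation}
If $\be=\be_0$, then also
\begin{equation}\label{symB}
\Gamma+\Re L>\max\Big\{\tfrac\La4|\bar z+zL|^2,\ \tfrac12y(1+|L|^2)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Re z^2=y-2\al^2$ and $D:=|z^2-\be|^2=(y-\be)^2+4\be\al^2$.

\smallskip\noindent\textbf{Case $m=2$.}
Here $0.29\be<2\al^2<0.3\be$, and
\[
\Gamma=\Re z^2+\frac\be D\big[(y-\be)^2+\be(y-\be)+2\be\al^2\big]\ge y-0.3\be,
\]
since the bracket is nonnegative. So the left side of~\eqref{symA} exceeds the right side by at least $\be(y/15+1/6+\be/30)$.

For $\be=1$ we have $\Gamma+\Re L=\Re(z^2+1)\ge y+0.7$ and $D\ge4\al^2>0.58$. Further,
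\[
|\bar z+zL|^2=y+(3y-2y^2-4\al^2)/D\le y+1.
\]
Finally $y|L|^2=y/D<y+1.4$, because $D\ge1$ for $y\ge1.7$ and $1/D-1<0.73$ otherwise. This proves~\eqref{symB}.

\smallskip\noindent\textbf{Case $m\ge3$: a bound for $\Gamma$.}
Write $z=\sqrt y\,\e^{\mi\phi}$ and $X=\be/y=\sin^2\phi/\sin^2\phi_0$. Then
\begin{equation}\label{DG}
D\Gamma=y^{m-1}(y-\be)^2A+2\al^2y^mB,\qquad A=\frac{\cos2m\phi}{1-X},\quad B=\frac{\sin(2m-1)\phi}{\sin\phi}.
\end{equation}
Both $A$ and $B$ are polynomials in $X$ with only positive zeros.
We have $A=1$ at $X=0$, and the reciprocals of the zeros of $A$ add up to $2m^2\sin^2\phi_0-1\le\pi^2/8-1<1/4$. Hence $A\ge1-X/4$ on $[0,4]$.

The polynomial $B$ is convex up to its first zero. At $\phi=2\phi_0$, which precedes that zero, $X=4\cos^2\phi_0$, $B=1$, and $dB/dX=-m/X$. Since $m\tan^2\phi_0<0.216$, the tangent at this point gives
\begin{equation}\label{Blow}
B\ge1+m(1-X/4)-0.054X\qquad(0\le X\le4).
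\end{equation}
Here the first zero lies beyond $4$, because the right side is positive on $[0,4]$.
In particular $B\ge4-0.804X\ge2X(1-X/4)$. Inserting these bounds in~\eqref{DG} gives the first of the estimates
\begin{equation}\label{Glow}
\Gamma\ge y^{m-2}(y-\be/4)\quad(y\ge\be/4),\qquad|\Gamma|\le y^3/\sqrt D\le y^2/3\quad(y\le\be/4),
\end{equation}
and the second is immediate. Below we use $\La<1.267$ and the notation
\[
x=m(1-y),\qquad w=y^{m-2}(2y-1),\qquad\text{so that}\quad1-\La y=(x-0.8y)/m.
\]

\smallskip\noindent\textbf{Case $m\ge3$: proof of~\eqref{symA}.}
The claim reads $2\Gamma+1-\La y>(4-2\be)/m^2$.
For $y\le\be/4\le1/2$ it follows from $1-1.61y>(4-8y)/9$.
For $y\ge\be/4$ we insert~\eqref{Glow}. The resulting inequality is affine in $\be$, so it suffices to check it for $\be=2$ and $\be=0$ and all $y\ge0$.

For $\be=2$ we need $w+1-\La y>0$. If $y\le1/2$, then $w\ge-1/8$ and $1-\La y>1/3$. If $y\ge1/2$, then $w\ge\max\{0,1-x\}$ by convexity. The resulting lower bound is smallest at $x=1$, where it is positive.

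For $\be=0$ we need $2y^{m-1}+1-\La y>4/m^2$. This is clear for $x\le0$ and for $x\ge3$. For $0\le x\le3$ we have $y^{m-1}\ge(1-x/3)^3$, and hence
\[
m(2y^{m-1}+1-\La y)\ge6(1-x/3)^3+x-0.8\ge2.2-2/\sqrt6>4/3.
\]

\smallskip\noindent\textbf{Case $m\ge3$: proof of~\eqref{symB}.}
Now $\be=2$. Put $\tau=2\al^2$, so that $2.4\le m^2\tau\le2.47$, $\tau<0.268$, and $D=(2-y)^2+4\tau$.
The maximum in~\eqref{symB} is at most $\frac\La2y(1+1/D)$. After multiplication by $D$, it suffices to show $D\Gamma+\Psi>0$, where
\[
\Psi=(2-y)(1-\La y)-\tfrac\La2y(1-y)^2-\tau(2\La y-1).
\]

If $y\le1/2$, then $D\Gamma\ge-\sqrt D/8>-0.29$ and $\Psi\ge0.549-0.094-0.072>0.38$.

If $1/2\le y\le1$, then $\Gamma\ge w/2\ge0$ and
\[
m\Psi\ge x-0.8-\frac{2.47}m\Big(1+\frac{1.6-2x}m\Big).
\]
For $x\le3/2$ the right side is smallest at $m=3$, so it is at least $1.54x-2.07$. It increases with $x$, so $\Psi>0$ for $x\ge3/2$.
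For $x<3/2$, the series $-\log w=\sum_{k\ge1}(m-2+2^k)x^k/(km^k)$ is termwise nonincreasing in $m$, whence $w\ge(1-x/3)(1-2x/3)$. Since $mD\ge m+9.6/m\ge6$, we obtain
\[
m(D\Gamma+\Psi)\ge0.93-1.46x+\tfrac23x^2>0.
\]

If $y\ge1$, then~\eqref{Blow} gives $B\ge m/2+0.89$, and~\eqref{DG} gives
\[
D\Gamma+\Psi\ge(2-y)^2y(y-1.134)+(2-1.634y)+\tfrac58\tau By^m+\tau\big(\tfrac38By^m+1-2\La y\big).
\]
The first term is at least $-0.134$, and the second equals $0.366-1.634(y-1)$.
The third is at least $1.68(y-1)$, because $\tau B\ge1.2/m$ and $y^m\ge m(\frac m{m-1})^{m-1}(y-1)\ge2.25m(y-1)$.
The fourth is at least $\tau(0.89y^3+1-2.54y)\ge-0.65\tau>-0.175$. The sum is positive.
\end{proof}

\subsection{The symbol at and above the threshold}\label{ss:above}

Let $\al(s)$ denote the number $\al h$ of the previous subsection. It is positive and continuous on $(0,1]$ and tends to zero as $s\to0$.

\begin{theorem}\label{th:lop}
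Let $\de\ge\de_*$ and $0<s\le1$.
\begin{itemize}
\item[(a)] Let $u$ be a spline on $(0,\infty)$ with $\e^{\al(s)t}u\in L^2$ and $b_s(u,v)=0$ for all splines $v$ of bounded support with $v(0)=0$. Then $u=0$.
\item[(b)] The function $\det K_s$ has no zeros on the circles $|\zeta|=\e^{\pm\al(s)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We work with the form~\eqref{norm}. By truncation, test splines of polynomial growth are admissible. The operator $Ju=-\int_t^\infty u$ is bounded in the norm $\|\e^{\al t}u\|$. Put
\[
W=(1+\sigma\partial_t^2)J^mu,\qquad\text{so that}\qquad W^{(m-1)}=Ju+\sigma u'.
\]
Since $v(0)=0$, the equations read $(W^{(m-1)},v')+(u^{(m)},v^{(m)})=0$.
The choices $v=t,\dots,t^{m-1}$ give $W^{(j)}(0)=0$ for $0\le j\le m-2$. We can therefore integrate by parts $m-1$ times without boundary terms. As $v^{(m)}$ is an arbitrary piecewise polynomial of degree less than $N$, we find
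\[
u^{(m)}=(-1)^mPW,\qquad\text{and hence}\qquad(-1)^mW^{(2m)}-(1+\sigma\partial_t^2)PW=0\quad\text{on }(0,\infty).
\]

Extend $W$ by zero, so that $\e^{\al t}W\in H^{m-1}(\bR)$. On $\bR$, the left side of the last equation is supported at the origin and lies in $H^{-m-1}$. Denoting by $\widehat W$ the unitary Fourier transform of $\e^{\al t}W$, we obtain
\[
z^{2m}\widehat W-(1-\sigma z^2)\widehat{PW}=R(z)
\]
with a polynomial $R$ of degree at most $m$.

Multiply by $\overline{\widehat W}/(z^2-\be)$ and integrate in $\xi$. The right side contributes nothing. Indeed, the polynomial part of $R/(z^2-\be)$ produces derivatives of $\e^{\al t}W$ at the origin of order at most $m-2$, and the fractions $1/(z\pm\sqrt\be)$ are transforms of functions supported in $t\le0$.
Since $(1-\sigma z^2)L=(1-\sigma\be)L+\sigma$, the real part of the result is
\begin{equation}\label{E}
(1-\sigma\be)\cE_0+\sigma\cE_1=0,
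\end{equation}
where
\[
\cE_0=\int\Gamma|\widehat W|^2+\Re\int L\,\widehat{PW}\,\overline{\widehat W},\qquad
\cE_1=\be\int\Gamma|\widehat W|^2+\Re(PW,\e^{2\al t}W).
\]

Suppose that $W\ne0$. For $Y=\e^{2\al t}W$, the functions $f,g$ of Lemma~\ref{lm:local} have the Fourier transforms $\mi z\widehat W$ and $\mi\bar z\widehat W$. Summing~\eqref{loc1} over the elements gives $\Re(PW,\e^{2\al t}W)\ge\int(1-\La y)|\widehat W|^2$. We combine this with~\eqref{loc2}, with the weights $\vartheta$ and $1-\vartheta$, and deduce $\cE_1>0$ from~\eqref{symA}.

If $1-\sigma\be\ne0$, then $\be=\be_0$. Let $\e^{-\al t}Y$ have the Fourier transform $\bar L\widehat W$. Then $g$ has the transform $\mi\bar z\bar L\widehat W$, and~\eqref{loc1} and~\eqref{symB} show that
\[
\cE_0=\int(\Gamma+\Re L)|\widehat W|^2-\Re(W-PW,Y)>0.
\]
The coefficients in~\eqref{E} are nonnegative and not both zero, so we have a contradiction. Thus $W=0$, $u^{(m)}=0$, and $u=0$.

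(b) A zero on the outer circle gives a solution $u\ne0$ on $\bR$ such that $\e^{\al t}u$ is periodic up to a unimodular factor. Define $W$ as before. Test splines that vanish near $-\infty$ give $u^{(m)}=(-1)^mPW$. The rest of the proof applies on one period, with $R=0$ and Fourier series in place of Fourier integrals. The inner circle follows by symmetry.
\end{proof}

\begin{corollary}\label{cor:zeros}
Let $\de\ge\de_*$. For $0<s\le1$, $\det K_s$ has exactly two zeros in the annulus $|\log|\zeta||\le\al(s)$, counted with multiplicity. They are $\e^{\pm\mi\theta}$ with $\theta=\theta(s)\in(0,\pi]$, and
\begin{equation}\label{sin}
cs\sqrt{1-s^2}\le\sin\theta\le Cs.
\end{equation}
The function $\theta$ and a unit vector $\mathbf x(s)$ spanning $\ker K_s(\e^{-\mi\theta})$ can be chosen smooth on $[0,1)$, with $\theta(0)=0$ and $\mathbf x(0)$ parallel to $(1,\dots,1)$. If $\de>\de_*$, they are smooth on $[0,1]$, and $\sin\theta\ge cs$.
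\end{corollary}

\begin{proof}
On $S_\theta$, $|\theta|\le\pi$, we have $\|u'\|\ge|\theta|\,\|u\|$, and $\ker K_0(1)$ consists of the constants. So the only zero of $\det K_0$ on $\bT$ is $\zeta=1$, and it is double.
For $s>0$, $K_s(1)$ has a positive eigenvalue while $K_s(-1)\le0$. Hence there are zeros $\e^{\pm\mi\theta}$ with $0<\theta\le\pi$; if $\theta=\pi$, the zero is multiple by symmetry.
For small $s$ they are the only zeros near $\bT$. By Theorem~\ref{th:lop}(b), the number of zeros in the annulus does not depend on $s$.

It follows that $\det K_s=(\zeta+\zeta^{-1}-2\cos\theta)\,d_s(\zeta)$, where $\cos\theta$ is analytic in $s^2\in[0,1]$ and $d_s(\zeta)$ is continuous and nonzero on $[0,1]\times\bT$. Thus $1\mp\cos\theta\asymp|\det K_s(\pm1)|$.
In $S_0$ the constants are $b_s$-orthogonal to the splines of mean zero, and $Q(2\pi k)\le-1$ for $k\ne0$. Hence $|\det K_s(1)|\asymp s^2$.
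Next, $K_s(-1)=s^2K_1(-1)+(1-s^2)K_0(-1)$ with $K_0(-1)<0$. By Lemma~\ref{lm:simple}, $|\det K_s(-1)|\ge c(1-s^2)$, and this determinant stays away from zero if $\de>\de_*$.
This proves the bounds and the smoothness of $\theta$. In the stated ranges the kernel is one-dimensional, so it is smooth as well.
\end{proof}

\subsection{The symbol below the threshold}

\begin{proposition}\label{pr:gap}
If $0\le\de<\de_*$, there is an open interval of values $s\in(0,1)$ for which $\det K_s$ has no zeros on $\bT$.
\end{proposition}

\begin{proof}
The matrix $s^{-2}K_s(-1)$ increases strictly with $s$. It is negative definite for small $s$ and has a positive eigenvalue for $s=1$. Let $s_1\in(0,1)$ be the value at which its largest eigenvalue vanishes.
From $b_{s_1}(E_m,E_m)\le0$ and~\eqref{euler} we get $\omega^2<2\pi^2$ for $s$ near $s_1$.
We show that on all of $\bT$ the largest eigenvalue of $K_s$ is positive for $s$ slightly above $s_1$, and that the other eigenvalues of $K_{s_1}$ are negative. By continuity this proves the assertion.

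Both claims are clear for $\theta=0$, because $0<\omega<2\pi$. Let $\theta=\pi-\eta$ with $0\le\eta<\pi$, and put $l=2p+2$ and $G(\xi)=Q(\xi)\xi^{-l}$.

For the first claim take a real $u\in S_\pi$ with $b_s(u,u)>0$. Its polynomial in~\eqref{bloch} satisfies $|q(k)|=|q(-1-k)|$. For the element $v\in S_\theta$ with the same polynomial,
\[
b_s(v,v)=\sum_{k\ge0}|q(k)|^2\big[G(\xi-\eta)+G(\xi+\eta)\big],\qquad\xi=(2k+1)\pi.
\]
The function $H_j(x)=(1+x)^{-j}+(1-x)^{-j}$ is nondecreasing in $j\ge0$ and in $x\in[0,1)$. So the bracket is at least $H_l(\eta/\xi)G(\xi)\ge H_l(\eta/\pi)G(\xi)$, where we used $G(\xi)<0$ for $\xi\ge3\pi$. Hence $b_s(v,v)>0$.

If the second claim fails, there is a nonzero $v\in S_\theta$ with $b_{s_1}(v,v)\ge0$ and $q(0)=0$. We have
\[
G(\pi+2\pi k)\ge(1+\eta/\pi)^l\,G(\theta+2\pi k)\qquad(k\ne0).
\]
For $k\le-1$ this follows from $G(\xi)\ge(1+\eta/\xi)^lG(\xi+\eta)$ with $\xi=|2k+1|\pi$.
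For $k\ge1$ it holds because $G$ is negative and increasing on $[2\pi,\infty)$. Indeed, $-G$ is a nonnegative combination of the functions $(\xi^{2j}-\omega^{2j})\xi^{-l}$, $j\in\{1,m\}$, and these decrease there since $(\xi/\omega)^{2j}\ge2^j\ge l/(l-2j)$.

So the element $u\in S_\pi$ with the same polynomial has $b_{s_1}(u,u)\ge0$ and lies in $\ker K_{s_1}(-1)$. By Lemma~\ref{lm:simple} it is a multiple of a real spline. Then $q(-1)=0$ too, which forces $b_{s_1}(u,u)<0$, a contradiction.
\end{proof}

\section{Finite block Toeplitz band matrices with perturbed corners}\label{sec:finite}

We pass from the half-line to finite matrices by the localization argument familiar from the finite section method~\cite{BS}.

\begin{lemma}\label{lm:weight}
Let $\de\ge\de_*$. There are $n_0,C,\ga$ such that for each $s\in[0,1]$ there is an $\al\in[\ga,C]$ with the following properties.
The matrices $\bK^s_n$, $n_0\le n\le\infty$, have inverses of norm at most $C$ with respect to $(\sum_j\e^{-2\al j}|\bc_j|^2)^{1/2}$.
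Moreover, $\|K_s(\zeta)^{-1}\|\le C$ for $|\zeta|=\e^{\pm\al}$, and $\e^{\pm\mi\theta}$ are the only zeros of $\det K_s$ between these circles.
\end{lemma}

\begin{proof}
Take $\al=\al(s)$ if $s>0$, and a small $\al>0$ if $s=0$. In the latter case the statement of Theorem~\ref{th:lop}(a) also holds, as the test function $v=u-u(0)$ shows.

The winding numbers of $\det K_s$ on the circles $|\zeta|=\e^{\pm\al}$ are opposite and differ by two, so they are $\pm1$. On the weighted space, the Toeplitz operator is similar to the one with symbol $K_s(\e^{-\al}\zeta)$ and thus has index one. The corner perturbation has finite rank, and deleting a column lowers the index by one. So $\bK_\infty^s$ has index zero. By Theorem~\ref{th:lop}(a) its adjoint is injective, and hence $\bK^s_\infty$ is invertible.
After reflection, this adjoint is the half-line operator belonging to the final time, which is therefore invertible too.
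All of this persists near $s$ with the same $\al$, and compactness of $[0,1]$ makes the bounds uniform.

For finite $n$, let $\chi$ be a diagonal matrix whose entries fall linearly from $1$ to $0$ on the middle third of the indices. Its commutator with the band matrix $\bK_n^s$ has weighted norm $O(1/n)$. The two half-line bounds, applied to $\chi c$ and $(1-\chi)c$, give $\|c\|\le C\|\bK_n^sc\|+C\|c\|/n$. For large $n$ this yields the assertion.
\end{proof}

\begin{lemma}\label{lm:green}
Let $\de\ge\de_*$, $0<s<1$, and let $\mathbf e$ be a coordinate vector belonging to block $k$.
\begin{itemize}
\item[(a)] We have $(\bK_\infty^s)^{-1}\mathbf e=w+c^{\rm loc}$, where $|\bc_j^{\rm loc}|\le C\e^{-\ga|j-k|}$, $\mathbf w_j=0$ for $j<k$, and
\[
\mathbf w_j=A_+\e^{\mi(j-k)\theta}\mathbf x(s)+A_-\e^{-\mi(j-k)\theta}\overline{\mathbf x(s)}\quad(j\ge k),\qquad|A_\pm|\le\frac C{\sin\theta}.
\]
At bounded distance from $k$, $\mathbf w_j=O(1)$.
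\item[(b)] For $n\ge n_0$, the vector $c=(\bK_n^s)^{-1}\mathbf e$ satisfies $[c]_{j,s}\le Cs/\sin\theta$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lm:weight}, the solution obeys $|\bc_j|\le C\e^{\al(j-k)}$. This settles $j<k$ and shows that $\bc_j=O(1)$ near $k$.
At a fixed distance beyond $k$ the equations are homogeneous and Toeplitz. Therefore
\[
\sum_{j\ge k}\bc_j\zeta^{j-k}=K_s(\zeta)^{-1}\mathbf g(\zeta),
\]
where $\mathbf g$ is a Laurent polynomial with bounded degree and bounded coefficients. Express $\bc_j$ by Cauchy's formula on $|\zeta|=\e^{-\al}$ and move the contour to $|\zeta|=\e^\al$. The new integral is $O(\e^{-\al(j-k)})$. The residues at $\e^{\pm\mi\theta}$ lie in the kernels of the symbol, and they are $O(1/\sin\theta)$ by the factorization of $\det K_s$ in the proof of Corollary~\ref{cor:zeros}.

(b) Since $\theta=O(s)$ and $\mathbf x(s)-\mathbf x(0)=O(s)$, the half-line solution satisfies the asserted bound. Its truncation solves the finite system except in a bounded number of final rows, where the residual is $O(s/\sin\theta)$. By Lemma~\ref{lm:weight}, the correction that removes this residual has blocks $O(\e^{-\ga(n-j)}s/\sin\theta)$.
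\end{proof}

The next lemma is stated for periodic meshes. There the matrix of $a$ is block Toeplitz apart from the corners, with one block per period.

\begin{lemma}\label{lm:exp}
Fix a periodic mesh of $\bR$ and $\mu>0$ such that the symbol of $a$ is nonsingular on $\bT$. Let $\cT_n$ consist of the first $n$ elements, with $n$ a multiple of the period. Then $\cC(\cT_n,\mu)$ and the condition number of the system matrix grow at least exponentially in $n$.
\end{lemma}

\begin{proof}
The symbol is Hermitian on $\bT$, so its determinant has winding number zero on $\bT$ and on nearby circles. Hence the matrix of $a$ on $(-\infty,t_n)$ has index zero on a space of exponentially decaying sequences, and index one once the last row is deleted.
Take a nonzero element of the kernel, restrict it to $(0,t_n)$, and replace its first coefficient by zero. The resulting trial function stays bounded away from zero as $n\to\infty$. Its residual is exponentially small and confined to the first few rows, so it is represented by an $f$ with exponentially small $L^1$ norm.
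\end{proof}

\begin{theorem}\label{th:cond}
If $\de\ge\de_*$, then $\bK_n^s$ is invertible for all $s\in[0,1]$ and $n\ge n_0(p,r,\de)$, and its spectral condition number satisfies $\kappa(\bK_n^s)\asymp n$ for each fixed $s\in(0,1)$.
If $0\le\de<\de_*$, then $\kappa(\bK_n^s)$ grows at least exponentially for all $s$ in an open interval.
\end{theorem}

\begin{proof}
Invertibility is part of Lemma~\ref{lm:weight}. For fixed $s$, the entries of the inverse are bounded by Lemma~\ref{lm:green}(b), so $\kappa=O(n)$. Conversely, multiply the solution $\e^{\mi j\theta}\mathbf x(s)$ by a tent function of height one on the middle third of the indices. This gives a vector of norm $\asymp\sqrt n$ whose image has norm $O(1/\sqrt n)$. The last assertion follows from Proposition~\ref{pr:gap} and Lemma~\ref{lm:exp}.
\end{proof}

For $(p,r)=(3,1)$ and $\de\ge17/1680$, this proves the algebraic growth observed numerically in~\cite{BBFGS} for the stabilized system matrices.

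\section{Stability of the space-time method}\label{sec:stab}

\subsection{Uniform meshes}

\begin{theorem}\label{th:uniform}
Let $1\le r\le p-1$, and let $\cT_n$ be the uniform mesh of $(0,T)$ with $n$ elements.
If $\de\ge\de_*$, there are $n_0$ and $C$, depending only on $p,r,\de$, such that
\[
\cC(\cT_n,\mu)\le C\qquad\text{for all }\mu>0\text{ and }n\ge n_0.
\]
If $0\le\de<\de_*$, then $\cC(\cT_n,\rho n^2/T^2)$ grows at least exponentially in $n$ for each $\rho$ in an open interval.
\end{theorem}

\begin{proof}
Rescale to unit steps. The right-hand side of the system with matrix $\bK_n^s$ has $\ell^1$ norm at most $(1-s^2)\|f\|_{L^1}$. Lemma~\ref{lm:green}(b) and~\eqref{sin} give
\[
\|u_h'\|_\infty+s\|u_h\|_\infty\le C\sqrt{1-s^2}\,\|f\|_{L^1}.
\]
Since $\sqrt\mu=s/\sqrt{1-s^2}$, the first assertion follows. The second follows from Proposition~\ref{pr:gap} and Lemma~\ref{lm:exp}.
\end{proof}

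\subsection{Graded meshes}

Put $\eps_j=|\log(h_j/h_{j-1})|$ and $V=\eps_1+\dots+\eps_{n-1}$.

\begin{theorem}\label{th:graded}
Let $1\le r\le p-1$ and $\de>\de_*$. There are positive $n_0,\eps_*,C$, depending only on $p,r,\de$, such that every mesh with $n\ge n_0$ and $\max_j\eps_j\le\eps_*$ satisfies
\[
\sup_{\mu>0}\cC(\cT,\mu)\le C\e^{CV}.
\]
\end{theorem}

In particular, for large $n$ the method is unconditionally stable on the meshes $t_j=\Phi(j/n)$ with a fixed $\Phi\in C^2[0,1]$, $\Phi'>0$.
The proof constructs an approximate inverse of WKB type, in the spirit of the discrete Levinson theorem~\cite{BL}.

\begin{proof}
Set $h_j=h_{n-1}$ for $j\ge n$. Let $s_j$ be the value of $s$ belonging to $\rho=\mu h_j^2$, and write $\theta_j=\theta(s_j)$ and $\mathbf x_j=\mathbf x(s_j)$. By Corollary~\ref{cor:zeros},
\begin{equation}\label{slow}
|\log(s_j/s_{j-1})|\le\eps_j,\qquad|\theta_j-\theta_{j-1}|+|\mathbf x_j-\mathbf x_{j-1}|\le C\eps_js_j.
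\end{equation}
We assume $\eps_*\le\ga/4$, with $\ga$ from Lemma~\ref{lm:weight}. Let $\eta_{jk}$ be the sum of the $\eps_l$ over all $l$ within a fixed, sufficiently large distance of the segment between $j$ and $k$.

Let $\bK$ be the matrix of~\eqref{ode} with the rows of block $j$ multiplied by $h_j(1-s_j^2)$. These rows depend smoothly on $s_j$ and on the ratios of the nearby steps. The mass term carries the factor $s_j^2$, and the other terms annihilate constants on every mesh. Hence, for block $j$,
\begin{equation}\label{freeze}
|((\bK-\bK_n^{s_j})c)_j|\le C\eta_{jj}[c]_{j,s_j},\qquad|((\bK-\bK_n^{s_k})c)_j|\le C\eta_{jk}[c]_{j,1}.
\end{equation}

Let $\mathbf e$ be a coordinate vector in block $k$, and apply Lemma~\ref{lm:green}(a) with $s=s_k$. Then $|A_\pm|\le C/s_k$. For $j\ge k$ replace $\mathbf w_j$ by
\[
\tilde{\mathbf w}_j=A_+\e^{\mi\Theta_j}\mathbf x_j+A_-\e^{-\mi\Theta_j}\overline{\mathbf x_j},\qquad\Theta_j=\theta_k+\dots+\theta_{j-1}.
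\]
By~\eqref{slow}, $\tilde w-w=O(\eps_*)$ near $k$, and $[\tilde w]_{j,s_j}\le Cs_j/s_k$ for all $j$. Near any block $j$ farther to the right, $\tilde w$ differs by $O(\eta_{jj}s_j/s_k)$ from an exact solution of the homogeneous Toeplitz equations with parameter $s_j$.
So by~\eqref{freeze}, block $j$ of $\bK(\tilde w+c^{\rm loc})-\mathbf e$ is
\[
O\Big(\eta_{jj}\frac{s_j}{s_k}\mathbf 1_{j\ge k}+\eps_*(1+|j-k|)\e^{-\ga|j-k|}\Big),
\]
except in a bounded number of final rows, where it is $O(s_n/s_k)$.
We subtract $(\bK_n^{s_n})^{-1}$ applied to this last part. By Lemma~\ref{lm:weight}, the correction has blocks $O(\e^{-\ga(n-j)}s_n/s_k)$, and~\eqref{freeze} bounds the residual that it leaves.

Taking the resulting vectors as columns and using $s_k/s_j\le\e^{\eps_*|j-k|}$, we obtain a matrix $\mathbf G$ with $\bK\mathbf G=\mathbf I-\mathbf R$ and
\[
[\mathbf{Ge}]_{j,s_j}\le C\frac{s_j}{s_k},\qquad
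|(\mathbf{Re})_j|\le C\frac{s_j}{s_k}\Big(\eta_{jj}\mathbf 1_{j\ge k}+\eps_*\e^{-\ga|j-k|/2}+\eps_*\e^{-\ga(n-j)/2}\Big).
\]
Equip the right-hand sides $\ell$ with the norm $\sum_j\e^{-MV_j}|\ell_j|/s_j$, where $V_j=\eps_1+\dots+\eps_j$. If $M\eps_*\le\ga/4$, comparison with an integral gives $\sum_{j\ge k}\eta_{jj}\e^{-M(V_j-V_k)}\le C/M$, and hence $\|\mathbf R\|\le C(1/M+\eps_*)$.
We choose first $M$ and then $\eps_*$ so that $\|\mathbf R\|\le1/2$. Then $\bK$ is invertible, and $c=\bK^{-1}\ell$ satisfies
\[
\max_j\,[c]_{j,s_j}/s_j\le C\e^{MV}\sum_k|\ell_k|/s_k.
\]
For problem~\eqref{ode} the sum is at most $C\mu^{-1/2}\|f\|_{L^1}$, because $h_k(1-s_k^2)/s_k\le\mu^{-1/2}$. On $I_j$ we have $|u_h'|+\sqrt\mu\,|u_h|\le C\sqrt\mu\,[c]_{j,s_j}/s_j$, because $s_j\le\sqrt\mu\,h_j$. This proves the theorem.
\end{proof}

\subsection{Instability on nearly uniform meshes}

Periodic step changes are known to destabilize the leapfrog method~\cite{Sk}. The same resonance occurs here, for every value of the penalty parameter.

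\begin{theorem}\label{th:rough}
Let $1\le r\le p-1$, $\de\ge0$, and $\eps>0$. There is a periodic sequence of steps with $\max h_j/\min h_j\le1+\eps$ and with the following property. Let $\cT_n$ be formed by its first $n$ steps, rescaled to $(0,T)$, with $n$ a multiple of the period. Then $\cC(\cT_n,\rho n^2/T^2)$ grows at least exponentially in $n$ for each $\rho$ in an open interval.
\end{theorem}

These meshes have $V\le\eps n$. So no subexponential function of $V$ can replace the bound in Theorem~\ref{th:graded}.

\begin{proof}
By Theorem~\ref{th:uniform} we may assume $\de\ge\de_*$, and we may assume that $\eps$ is small. Let $g=(1+\eps\cos2t)^{1/(2m)}$, and define the knots by $\int_0^{t_j}dt/g=jh$, where $h^{-1}\int_0^\pi dt/g$ is an integer. The mesh is $\pi$-periodic, and $h_j/h$ is a value of $g$ on $I_j$. With the Bernoulli polynomial $\mathsf B_p$, put
\[
c_*=\int_0^1(\mathsf B_p/p!)^2=2\sum_{k\ge1}(2\pi k)^{-2p}\quad\text{if }m=p,\qquad c_*=0\quad\text{if }m<p.
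\]
Since $p\ge2$, \eqref{dlow} gives $c_*<\de$. We claim that for $\mu=1+(\de+c_*)h^{2m}$ and small $h$ the symbol is nonsingular on $\bT$. This persists for nearby $\mu$, so Lemma~\ref{lm:exp} then completes the proof.

Suppose that along a sequence $h\to0$ the form $a$ is degenerate on the space of splines with frequencies in $\eta+1+2\bZ$, where $\eta=\eta(h)\in[-1,1]$. Inner products now denote means over a period.
Let $\xi_\pm=\eta\pm1$ and $e_\pm=\e^{\mi\xi_\pm t}$. Let $\Pi$ be the $H^1$-orthogonal projection onto this spline space, and put $d_\pm=e_\pm-\Pi e_\pm$. Then $\|d_\pm\|_{H^j}=O(h^{p+1-j})$ for $0\le j\le m$.

A spline $v$ that is $H^1$-orthogonal to $\Pi e_\pm$ contains only frequencies of modulus at least $2$. For such $v$ and small $h$,
\[
a(v,v)\le-\tfrac12\|v\|_{H^1}^2,\qquad|a(\Pi e_\pm,v)|\le C\|d_\pm\|\,\|v\|+Ch^{2m}\|v^{(m)}\|\le Ch^{m+1}\|v\|_{H^1}.
\]
Passing to the Schur complement, we see that the $2\times2$ matrix $\mathsf M_{kl}=a(\Pi e_k,\Pi e_l)$, $k,l\in\{+,-\}$, differs from a singular matrix by $O(h^{2m+2})$.
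From $(e_k,d_l)=(d_k,d_l)_{H^1}/(1+\xi_k^2)$ we obtain
\begin{equation}\label{M}
\begin{split}
\mathsf M_{kl}={}&(\mu-\xi_k^2)(e_k,e_l)+\Big(1-\frac{\mu+1}{1+\xi_k^2}-\frac{\mu+1}{1+\xi_l^2}\Big)(d_k,d_l)_{H^1}\\
&-\de h^{2m}(g^{2m}e_k^{(m)},e_l^{(m)})+o(h^{2m}).
\end{split}
\end{equation}
Thus $\mathsf M=\operatorname{diag}(1-\xi_\pm^2)+O(h^{2m})$. Since $|1-\xi_\pm^2|\ge|\eta|$, this forces $\eta=O(h^{2m})$. Along a subsequence, $2\eta/h^{2m}\to\nu\in\bR$.

Next we show that
\begin{equation}\label{bern}
(d_k,d_l)_{H^1}=c_*h^{2m}(g^{2m}e_k^{(m+1)},e_l^{(m+1)})+o(h^{2m}).
\end{equation}
This is clear for $m<p$. Let $m=p$, and let $P'$ be the $L^2(\bR)$ projection onto the $C^{p-2}$ splines of degree $p-1$. Its kernel is $O(h^{-1}\e^{-c|t-t'|/h})$, since the inverse of the B-spline Gram matrix decays exponentially~\cite{De}.
From $(d_\pm',v')=-(d_\pm,v)$ for splines $v$, and $\eta\to0$, we get $\|P'd_\pm'\|=O(h^{p+1})$. So $d_\pm'$ may be replaced by $(1-P')e_\pm'$.

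On $I_j$, up to $O(h^{p+1})$, the latter function equals $e_\pm^{(p+1)}(t_j)(1-P')(t-t_j)^p/p!$.
In the variable $x=(t-t_j)/h_j$ the meshes converge locally to $\bZ$, uniformly in $j$. Every limit of $(1-P')x^p$ has polynomial growth, differs from $x^p$ by a cardinal spline of degree $p-1$, and is orthogonal to the cardinal B-splines of that degree. The periodic extension of $\mathsf B_p$ has these properties, and it is the only such function, because the symbol of the Gram matrix is positive. Hence, uniformly,
\[
(1-P')e_\pm'=h^pg^pe_\pm^{(p+1)}\mathsf B_p(x)/p!+o(h^p),
\]
and~\eqref{bern} follows by integration.

The mean of $g^{2m}$ is $1$, and that of $g^{2m}\e^{2\mi t}$ is $\eps/2$. Therefore~\eqref{M} and~\eqref{bern} give
\[
h^{-2m}\mathsf M\to\begin{pmatrix}-\nu&b\\ b&\nu\end{pmatrix},\qquad b=(-1)^m(c_*-\de)\frac\eps2\ne0.
\]
The limit is nonsingular, a contradiction.
\end{proof}

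\begin{remark}
For $p=m=1$ one has $c_*=1/12$. The coupling $b$ then vanishes exactly for the parameter of Steinbach and Zank~\cite{SZ}. For smooth splines, the parameter that cancels the coupling lies below $\de_*$.
\end{remark}

\subsection{Convergence}

Let $h=\max_jh_j$ and $p_*=\min\{p,r+2\}$, and let $R_{\cX}$ be the Ritz projection onto $\cX$. For the solution of~\eqref{wave} put
\[
\mathcal N(U)=\|U\|_{H^{p_*+1}(0,T;H^1(\Omega))}+\|\Delta U\|_{H^{p_*+1}(0,T;L^2(\Omega))},\qquad
\cE_{\cX}=\|(1-R_{\cX})\partial_t^2U\|_{L^1(0,T;L^2(\Omega))}.
\]

\begin{theorem}\label{th:error}
Assume that $\de\ge\de_*$ and the mesh is uniform with $n\ge n_0$, or that the hypotheses of Theorem~\ref{th:graded} hold. If $\mathcal N(U)<\infty$, then
\begin{align*}
\|U-U_h\|_{L^2(Q_T)}&\le C\big(h^{p_*+1}\mathcal N(U)+\cE_{\cX}\big),\\
\|\partial_t(U-U_h)\|_{L^2(Q_T)}+\|\nabla(R_{\cX}U-U_h)\|_{L^2(Q_T)}&\le C\big(h^{p_*}\mathcal N(U)+\cE_{\cX}\big),
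\end{align*}
where $C$ depends only on $p,r,\de,T,\Omega$ and a bound for $V$.
For $r\le p-3$ the order $p+1$ fails: on uniform meshes, for fixed $\mu,\de>0$, $u=t^m$, and $f=u''+\mu u$, any solution of~\eqref{ode} satisfies $\|u-u_h\|_{L^2(0,T)}\ge ch^{r+7/2}$, with $c>0$ independent of $h$.
\end{theorem}

\begin{proof}
The mesh is quasi-uniform, with step ratios at most $\e^V$. Consider first~\eqref{ode} with $f=u''+\mu u$, where $u\in H^{p_*+1}$ and $u(0)=u'(0)=0$.
Let $\Pi u\in S$ vanish at $0$ and satisfy $((u-\Pi u)',v')=0$ for all $v\in S$. Then
\[
\|u-\Pi u\|_{H^j}\le Ch^{p_*+1-j}\|u\|_{H^{p_*+1}}\qquad(0\le j\le m).
\]
Put $e=u_h-\Pi u$, and let $v\in S$, $v(T)=0$, solve the adjoint problem with source $e$. The stability estimate on the reflected mesh and an inverse inequality give $(1+h\sqrt\mu)\|v'\|_\infty\le C\|e\|$. Moreover,
\[
\|e\|^2=a(e,v)=\mu(u-\Pi u,v)+\mu\de\sum_jh_j^{2m}((\Pi u)^{(m)},v^{(m)})_{I_j}.
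\]
The first term, and the error made by replacing $\Pi u$ with $u$ in the sum, are bounded by $C\mu h^{p_*+1}\|u\|_{H^{p_*+1}}\|v'\|_\infty$.
In the remaining sum we integrate by parts once on each element. The function $v^{(m-1)}$ is continuous and bounded by $Ch^{2-m}\|v'\|_\infty$, and $\sum_j|h_j^{2m}-h_{j-1}^{2m}|\le2mVh^{2m}$. So this sum contributes at most $C\mu h^{m+2}\|u\|_{H^{m+1}}\|v'\|_\infty$.
Since $m\le p_*\le m+1$, we conclude that
\[
(1+h\sqrt\mu)\|e\|+h\|e'\|\le C\mu h^{p_*+1}\|u\|_{H^{p_*+1}}.
\]

We apply this to the components of $R_{\cX}U$ and sum the squares. The Galerkin Laplacian maps $R_{\cX}U$ to the $L^2$ projection of $\Delta U$, so the right side sums to at most $Ch^{p_*+1}\mathcal N(U)$.
The function $R_{\cX}U$ solves the spatially discrete equation with the source $F-(1-R_{\cX})\partial_t^2U$. By~\eqref{energy}, the change of source contributes $C\cE_{\cX}$. Finally, $(1-R_{\cX})U$ and its time derivative are bounded by $C\cE_{\cX}$, because of the zero initial data. This proves the two estimates.

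For the last assertion take $v=(1-t/h)_+^m\in S$. Since $u=t^m$ belongs to $S$, inverse inequalities give
\[
\mu\de(m!)^2h^{m+1}=\mu\de h^{2m}|(u^{(m)},v^{(m)})|=|a(u_h-u,v)|\le Ch^{-3/2}\|u_h-u\|_{L^2(0,h)}.\qedhere
\]
\end{proof}

For example, $(p,r)=(5,2)$ satisfies $2(r+1)\ge p+1$ but does not attain the order $6$.

\section{Conclusions}\label{sec:end}

For splines of regularity $1\le r\le p-1$, the penalized method behaves as follows.
\begin{itemize}
\item On uniform meshes with at least $n_0(p,r,\de)$ elements, it is unconditionally stable exactly for $\de\ge\de_*$. This confirms the expectation of~\cite{BBFGS} on stability, with the sharp constant.
\item For $\de>\de_*$, $n\ge n_0$, and neighboring step ratios close to one, stability is controlled by the total variation of $\log h_j$. Quasi-uniformity alone is insufficient for every $\de$.
\item In the stable cases, the order of convergence is optimal exactly for $r\ge p-2$.
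\end{itemize}

Several questions remain open. Our constants and the number $n_0$ come from compactness, so we have no bounds for them in terms of $p$, and we have not proved invertibility for $n<n_0$. Graded meshes at $\de=\de_*$ and meshes with isolated large step ratios are not covered. The stability results extend verbatim to any positive self-adjoint spatial operator that is independent of time, but general time-dependent coefficients couple the spatial modes and need a further argument.

\end{document}
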